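# Reconstruction Numbers and the Lipschitz Cost of $G$-invariant Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how steep the output network of a $G$-invariant Sum-Product network must be, for every permutation group $G\le S_n$ that is not the product of the symmetric groups on its orbits. Suppose that the row-wise encoders are bounded by 1 and $L$-Lipschitz, with $L\ge1$. To approximate all 1-Lipschitz invariant functions on a cube within $\epsilon$, an output Lipschitz constant of order $1+L^{-r}\epsilon^{1-r}$ is necessary at every latent size, and it is sufficient with $O(\log(1/\epsilon))$ latent channels. Here $r$ is the reconstruction number of $G$, the least $r$ such that every word is determined up to $G$ by the counts of its $r$-letter patterns. For $L=1$, we then give a finite combinatorial test on $G$ that decides whether logarithmically many channels are needed to reach this rate. When they are not, $O(\log\log(1/\epsilon))$ channels suffice. For cyclic groups of prime order $n\ge7$ and $L=1$, the optimal constant is of order $\epsilon^{-2}$, whereas any fixed set of invariant polynomials requires order at least $\epsilon^{1-n}$. All norms are maximum norms, and the input size is fixed as $\epsilon\to0$.

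## 1 Introduction

Many neural networks for data with permutation symmetry have three stages: an encoder applied to each element, an invariant pooling layer, and an output network. Such a model can be universal once the pooling layer separates orbits. Separation can, however, be very weak. If different orbits receive almost equal latent vectors, the output network must amplify the difference, along with any error in those vectors.

As an example, let $G=\mathbb Z_7$ and consider the inputs
$$h\,[1\ 1\ 0\ 1\ 0\ 0\ 0]\qquad\text{and}\qquad h\,[1\ 0\ 1\ 1\ 0\ 0\ 0].$$
Neither is a rotation of the other, so a 1-Lipschitz invariant function can differ on them by $h$. Yet every pattern of two entries occurs equally often among their rotations. As we will see, this forces their latent vectors to agree up to $O(h^3)$, however many bounded 1-Lipschitz features are used.

Kicki, Ozay and Skrzypczyński (2020) introduced the Sum-Product layer $\Sigma\Pi$, which gives a universal network for any $G\le S_n$. Their proof makes the layer imitate a generating set of invariant polynomials. It ends with the error bound $(3+kmn)\epsilon$, where $m=|G|$ and $k$ is a Lipschitz constant of the output network. The dependence of $k$ on $\epsilon$ and $G$ is left open.

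Our goal is to find the smallest possible $k$ over all bounded Lipschitz encoders, and the latent size needed to reach it. We treat every group other than a product of symmetric groups on its orbits, so every group for which pooling each orbit separately loses information. We proceed as follows:

1. Section 2 reviews earlier work.
2. Sections 3.1 and 3.2 define the Lipschitz cost of the network and the reconstruction number $r$.
3. Section 3.3 shows that the optimal cost is $\Theta(1+L^{-r}\epsilon^{1-r})$ when the encoders are bounded by 1 and $L$-Lipschitz.
4. Section 3.4 shows, for $L=1$, that the groups fall into two explicit classes. Reaching the optimal cost takes $\Theta(\log(1/\epsilon))$ channels in the first class and $O(\log\log(1/\epsilon))$ in the second.
5. Section 4 applies these results to cyclic, dihedral and alternating groups, and compares $\Sigma\Pi$ with other smooth constructions.
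6. Section 5 discusses the consequences and limitations.

## 2 Related Work

Universal invariant networks for general permutation groups were given by Maron et al. (2019), Kicki et al. (2020) and Yarotsky (2022). Dym and Gortler (2025) showed that $2D+1$ invariants suffice to separate orbits in dimension $D$. Siegel et al. (2026) bound the number of parameters of several invariant architectures, and Syed et al. (2026) prove lower bounds on the latent dimension of Deep Sets and Janossy pooling. These results concern expressivity and size.

The closest work concerns stability. Amir et al. (2023) showed that sum pooling is not bi-Lipschitz. Cahill et al. (2024) showed that an invariant map of a finite group cannot be bi-Lipschitz if it is differentiable at a point with nontrivial stabilizer. For multisets, Davidson and Dym (2025) found that the lower Hölder exponent in expectation is $3/2$ for sums of random ReLU features and at least $n$ for smooth features. Non-smooth pooling by sorting (Balan et al., 2022) or max filtering (Cahill et al., 2022) can be bi-Lipschitz. We know of no earlier result that finds the optimal exponent for general permutation groups over all Lipschitz encoders.

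Reconstruction from small patterns under a group action was studied by Alon et al. (1989), extending a counting bound of Müller (1977). For cyclic groups, the main results are due to Grünbaum and Moore (1995), Radcliffe and Scott (1998) and Pebody (2004). Keleti and Kolountzakis (2006) summarize them. In statistics, the least order of moments that determines an orbit controls the sample complexity of orbit recovery (Abbe et al., 2018; Bandeira et al., 2023). Our first lower bound uses the same idea of matching moments.

Our upper bounds combine sums of bump functions over many scales, as in Assouad (1983), with random dimension reduction, as in Hunt and Kaloshin (1999). The new results are the matching bounds in terms of $r$ and the classification of groups by latent size.

## 3 Lipschitz Cost of the $G$-invariant Network

We first define the quantity to be estimated and the group parameter that controls it. We then prove matching bounds and analyze the latent size.

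Norms and Lipschitz constants refer to the maximum norm unless marked otherwise. The symbols $c,C,\epsilon_0$ denote positive constants that depend only on $n$ and $d$, and $c,C$ may change from line to line. We write $[n]=\{1,\dots,n\}$, and $e$ is the first basis vector of $\mathbb R^d$.

### 3.1 Network Architecture

The input is $x=(x_1,\dots,x_n)\in V=([0,1]^d)^n$. A group $G\le S_n$ of order $m$ acts by $g(x)=(x_{g(1)},\dots,x_{g(n)})$, and the distance between orbits is
$$\delta(x,y)=\min_{g\in G}\|x-g(y)\|.$$
The network of Kicki et al. (2020) with $K$ channels is $\Gamma=f_{out}\circ F$, where
$$F_l(x)=\sum_{g\in G}\prod_{j=1}^n\phi_{j,l}(x_{g(j)}),\qquad l\in[K].\tag{1}$$
In their notation, $d=n_{in}$, $K=n_{mid}$ and $F=\Sigma\Pi\circ f_{in}$.

Rescaling the encoder rescales $f_{out}$, so a normalization is needed. We call the encoder **$L$-admissible** if every $\phi_{j,l}$ is an $L$-Lipschitz map from $[0,1]^d$ to $[-1,1]$. In that case $F(V)\subseteq[-m,m]^K$.

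A **target** is a 1-Lipschitz $G$-invariant function $f:V\to\mathbb R$. The **Lipschitz cost** $k_G(\epsilon,L,K)$ is the infimum of all $k$ such that every target has

- an $L$-admissible encoder with $K$ channels, and
- a $k$-Lipschitz function $f_{out}:[-m,m]^K\to\mathbb R$,

for which $\sup_V|f-\Gamma|\le\epsilon$.

The lower bounds below allow arbitrary functions $\phi_{j,l}$ and $f_{out}$, chosen with knowledge of $f$. The upper bounds are attained by tanh networks with one hidden layer, and their encoders do not depend on $f$.

### 3.2 Reconstruction Number of a Subgroup

The group acts in the same way on words of length $n$ over any finite alphabet. Two words $w,w'$ **have the same $s$-deck** if
$$\sum_{g\in G}p(g(w))=\sum_{g\in G}p(g(w'))\tag{2}$$
for every real function $p$ that depends on at most $s$ positions. By linearity, it is enough to test the indicators that prescribe the letters at those positions.

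The **reconstruction number** $r=r(G)$ is the least $s\ge1$ such that words with the same $s$-deck always lie in the same orbit. Clearly $r\le n$.

The 1-deck records the multiset of letters on each orbit of $G$ in $[n]$. Taking words with distinct letters shows that $r=1$ exactly when $G$ is the product of the symmetric groups on its orbits. We study the remaining groups, those with $r\ge2$.

### 3.3 The Optimal Lipschitz Constant

**Proposition 1.** *Let $r=r(G)\ge2$, $L\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) For every $K\ge1$,*
$$k_G(\epsilon,L,K)\ge c\,(1+L^{-r}\epsilon^{1-r}).$$
*A single target, independent of $\epsilon$, $L$ and $K$, forces this bound.*

*(b) For every $K>2nd$,*
$$k_G(\epsilon,L,K)\le C\,(1+L^{-r}\epsilon^{1-r})\,\epsilon^{-3nd/(K-2nd)}.$$

*In particular, the cost is $\Theta(1+L^{-r}\epsilon^{1-r})$ whenever $K\ge2nd+\log(1/\epsilon)$.*

*Proof of (a).* Choose words $z,z'$ in different orbits with the same $(r-1)$-deck. They have the same multiset of letters, so we may take $z,z'\in[n]^n$. Write $ze=(z_1e,\dots,z_ne)$ and define the target
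$$f(v)=\min_{g\in G,\ t\ge0}\|v-t\,g(z)e\|.$$
This formula is positively homogeneous on $\mathbb R^{n\times d}$. An equality $z'=t\,g(z)$ would force $t=1$, since the words have the same letter sum. Therefore $c_0=f(z'e)>0$.

For $0<h\le1/n$, put $x=hze$ and $y=hz'e$. Then $f(x)=0$ and $f(y)=c_0h$. Fix an admissible encoder and a channel, and omit the channel index. Write
$$\phi_j(h\zeta e)=\phi_j(0)+\psi_j(\zeta),\qquad|\psi_j(\zeta)|\le\min(2,nLh)\quad(\zeta\in[n]).$$
Expanding (1), the difference between the values of this channel at $x$ and $y$ is
$$\sum_{J\subseteq[n]}\ \prod_{j\notin J}\phi_j(0)\sum_{g\in G}\Big(\prod_{j\in J}\psi_j(z_{g(j)})-\prod_{j\in J}\psi_j(z'_{g(j)})\Big).$$
The terms with $|J|<r$ vanish by (2). Hence
$$\|F(x)-F(y)\|\le2m\,4^n(nLh)^r.\tag{3}$$
If $f_{out}$ is $k$-Lipschitz and the error is at most $\epsilon$, then $c_0h-2\epsilon\le k\|F(x)-F(y)\|$. Taking $h=3\epsilon/c_0$ in (3) gives $k\ge cL^{-r}\epsilon^{1-r}$. Taking $h=1/n$ and using $\|F(x)-F(y)\|\le2m$ gives $k\ge c$. $\square$

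*Proof of (b).* The construction relies on two known theorems.

**Theorem 1** (Warren, Pollack and Roy; see Matoušek, 2002, Theorem 6.2.1). *If $q\ge N\ge2$, then $q$ real polynomials of degree at most $D$ in $N$ variables realize at most $(50Dq/N)^N$ sign patterns in $\{-,0,+\}^q$.*

**Theorem 2** (Pinkus, 1999, Theorem 4.1). *On a compact set, any function in $C^1(\mathbb R^N)$ and its first derivatives can be simultaneously and uniformly approximated by a tanh network with one hidden layer and its derivatives.*

We build a large dictionary of features, show that it separates orbits well, and compress it to $K$ channels. The dictionary is periodic, because Section 3.4 will use several periods.

Call the integer powers of 2 *dyadic*. Let $h_0$ be the largest dyadic number not exceeding $\epsilon/(16n)$. Fix a dyadic period $P\in[h_0,2]$, and let $|a-a'|_P$ denote distance in $\mathbb R^d/P\mathbb Z^d$. For dyadic $h\in[h_0,P]$ and $v\in h\mathbb Z^d/P\mathbb Z^d$, define the hat function
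$$\Lambda_{h,v}(a)=\sum_{v'\in v+P\mathbb Z^d}\ \prod_{i=1}^d\max\Big(0,\,1-\frac{|a_i-v'_i|}{h}\Big).$$
For each fixed $h$, these functions have the following properties.

- They are nonnegative and sum to 1. Also, $\Lambda_{h,v}(a)\ne0$ only if $|a-v|_P<h$.
- On a cube of the grid $h_0\mathbb Z^d$, at most $2^d$ of them are not identically zero, and each is a polynomial of degree at most $d$.
- A linear combination of them with coefficients in $[-1,1]$ is $(2d/h)$-Lipschitz.

Choose amplitudes $\alpha(h)>0$ for the dyadic $h\in[h_0,2]$ such that
$$\sum_h\alpha(h)\le\frac12,\qquad\sum_h\frac{2d\,\alpha(h)}h\le L.\tag{4}$$
The dictionary $\mathcal B_P$ is the indexed family consisting of the constant $1/2$ and all the functions $\alpha(h)\Lambda_{h,v}$. By (4), any combination of its members with coefficients in $[-1,1]$ is bounded by 1 and $L$-Lipschitz.

Let $\Delta^P(x,y)$ be the vector with coordinates
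$$\Delta_\beta(x,y)=\sum_{g\in G}\Big(\prod_{j=1}^n\beta_j(x_{g(j)})-\prod_{j=1}^n\beta_j(y_{g(j)})\Big),\qquad\beta\in\mathcal B_P^{\,n}.$$

For a pair $x,y$, let $Z=\{x_1,\dots,x_n,y_1,\dots,y_n\}$. A subset $A\subseteq Z$ is **$h$-isolated modulo $P$** if $|a-a'|_P\ge2h$ for all $a\in A$ and $a'\in Z\setminus A$. It is then also $h$-isolated modulo every multiple of $P$.

The **$h$-clusters modulo $P$** are the components of the graph on $Z$ that joins $a,a'$ when $|a-a'|_P<2h$. Each cluster is $h$-isolated and has diameter less than $4nh$ in this distance.

**Lemma 1.** *Let $J\subseteq[n]$. For $j\in J$, let $A_j\subseteq Z$ be $h_j$-isolated modulo $P$, where $h_j\in[h_0,P]$ is dyadic. Suppose that the number of $g\in G$ with $x_{g(j)}\in A_j$ for all $j\in J$ differs from the corresponding number for $y$. Then*
$$\|\Delta^P(x,y)\|\ge c\prod_{j\in J}\alpha(h_j).$$

*Proof.* At most $2n2^d$ hats of mesh $h_j$ are nonzero at some point of $A_j$. They all vanish on $Z\setminus A_j$, so their sum equals the indicator of $A_j$ on $Z$.

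Substitute these sums into the difference of the two counts, which has absolute value at least 1. The expansion has at most $(2n2^d)^n$ terms, so one term has absolute value at least $(2n2^d)^{-n}$. Multiplying its hats by their amplitudes and placing the constant $1/2$ at the positions outside $J$ gives the required coordinate of $\Delta^P$. $\square$

**Lemma 2.** *For every $K>2nd$, there is an $L$-admissible encoder with $K$ channels such that, for all $x,y$,*
$$\|F(x)-F(y)\|\ge c\,(h_0/P)^{3nd/(K-2nd)}\,\|\Delta^P(x,y)\|.$$

*Proof.* Put $N=2nd$ and $R=P/h_0$, and let $0<t<1$. We first cover the set of directions $\Delta^P/\|\Delta^P\|$, ignoring pairs with $\Delta^P=0$.

By periodicity, we may assume $(x,y)\in[0,P]^N$. Divide this set into $R^N$ grid cubes. On each cube, at most
$$M=2m\big(1+2^d(1+\log_2R)\big)^n$$
coordinates $\Delta_\beta$ are not identically zero, and they are polynomials of degree at most $nd$. Let $T=\lceil M/t\rceil$. Classify the pairs in the cube by the signs of
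$$T\Delta_\beta-i\Delta_{\beta'},\qquad i=-T,\dots,T,$$
where $\beta,\beta'$ range over those coordinates. By Theorem 1, there are at most $(CM^3/t)^N$ classes.

Within a class, the same coordinate has the largest absolute value, and its sign is fixed. The ratio of any other coordinate to it varies by at most $1/T$. Thus any two directions in a class are within $M/T\le t$ in the $\ell_1$ norm. Choose one direction from each class of each cube. Since $M^3\le CR^{1/8}$, there are at most $(CR^{9/8}/t)^N$ representatives.

Now set $\phi_{j,l}=\sum_{b\in\mathcal B_P}\xi_{j,l,b}\,b$, with independent coefficients uniform on $[-1,1]$. Every outcome is admissible. Moreover,
$$F_l(x)-F_l(y)=W_l(\Delta^P(x,y)),\qquad W_l(w)=\sum_\beta w_\beta\prod_{j=1}^n\xi_{j,l,\beta_j},$$
and $|W_l(w)|\le\|w\|_1$.

For $0<\sigma<1$, real numbers $A\ne0$ and $B$, and $\xi$ uniform on $[-1,1]$, we have
$$\mathbb E|A\xi+B|^{-\sigma}\le\frac{|A|^{-\sigma}}{1-\sigma}.$$
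Suppose $\|w\|=|w_\beta|=1$. Apply this inequality conditionally to $\xi_{n,l,\beta_n}$. Its coefficient is a form of the same kind with $n-1$ factors, which still has $w_\beta$ as a coefficient. Induction gives $\mathbb E|W_l(w)|^{-\sigma}\le(1-\sigma)^{-n}$. By Markov's inequality and independence of the channels,
$$\Pr\big[\,|W_l(w)|\le2t\text{ for all }l\,\big]\le\big((1-\sigma)^{-n}(2t)^\sigma\big)^K.\tag{5}$$

Take $\sigma=\frac34+\frac N{4K}$. Since $K\le(N+1)(K-N)$, we have $1-\sigma\ge1/(4N+4)$. Also $\sigma K-N=\frac34(K-N)$. The probability that the event in (5) occurs for some representative is therefore at most
$$C^KR^{9N/8}\,t^{3(K-N)/4}.$$
For $t=cR^{-3N/(2(K-N))}$, this equals $C^Kc^{3(K-N)/4}$. Using $K\le(N+1)(K-N)$ again, it is less than 1 for a small $c$ independent of $K$.

Fix an outcome in which every representative has $|W_l(w)|>2t$ for some $l$. Every direction then has $|W_l(w)|>t$ for some $l$, which proves the lemma. $\square$

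**Lemma 3.** *Suppose that an $L$-admissible encoder with $K$ channels satisfies $\|F(x)-F(y)\|\ge\delta(x,y)/k$ whenever $\delta(x,y)\ge\epsilon/2$. Then $k_G(\epsilon,L,K)\le k$. With $2^{n+1}k$ in place of $k$, the encoder and the output function can be tanh networks with one hidden layer.*

*Proof.* For a target $f$, use the extension formula of McShane (1934):
$$\rho(v)=\min_{y\in V}\big(f(y)+k\|v-F(y)\|\big).$$
This function is $k$-Lipschitz, and the choice $y=x$ gives $\rho(F(x))\le f(x)$. At $v=F(x)$, a term with $\delta(x,y)<\epsilon/2$ is at least $f(x)-\epsilon/2$. Every other term is at least $f(y)+\delta(x,y)\ge f(x)$. So the error is at most $\epsilon/2$.

To obtain networks, replace each $\phi_{j,l}$ by $\phi_{j,l}/2$ and $\rho(v)$ by $\rho(2^nv)$. This leaves $\Gamma$ unchanged. Extend the encoders to $\mathbb R^d$ with the same bounds, mollify all the functions, and apply Theorem 2 on $[0,1]^d$ and $[-m,m]^K$. Mollification does not increase Lipschitz constants. Sufficiently close $C^1$ approximations are therefore admissible, have output constant at most $2^{n+1}k$, and add at most $\epsilon/2$ to the error. The tolerance needed for the encoder does not depend on $f$. $\square$

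We can now finish the proof of (b). Take $P=2$, so that $|\cdot|_P$ gives the ordinary distance on $[0,1]^d$. Set
$$\lambda=\min(1,L\epsilon^{1-1/r}),\qquad\alpha(h)=c\lambda h^{1/r}.$$
Because $r\ge2$, both sums in (4) are geometric, with $\sum_hh^{1/r}\le C$ and $\sum_hh^{1/r-1}\le C\epsilon^{1/r-1}$. Thus (4) holds for small $c$.

Let $\delta(x,y)\ge\epsilon/2$, and let $h$ be the largest dyadic number with $4nh\le\delta(x,y)$. Then $h\ge h_0$. Replace each row of $x$ and $y$ by the name of its $h$-cluster. The two resulting words lie in different orbits, since otherwise $\delta(x,y)<4nh$. Their $r$-decks therefore differ. By Lemma 1 and $\alpha(h)\le1$,
$$\|\Delta^P(x,y)\|\ge c\,\alpha(h)^r\ge c\,\lambda^r\delta(x,y).$$
Lemmas 2 and 3 now give (b), because $\lambda^{-r}\le1+L^{-r}\epsilon^{1-r}$. $\square$

### 3.4 Analysis of the Latent Space Size

Proposition 1 reaches the optimal cost with logarithmically many channels. Whether that many are needed depends on a second property of the group.

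For words $u,z$, let $(u,z)$ be the word with letters $(u_j,z_j)$. One may think of $u_j$ as the coarse location of a row and of $z_j$ as its small offset from that location. A group with $r\ge2$ is **fragile** if there are words $u,z,z'$ with the following properties.

- **(F1)** The words $(u,z)$ and $(u,z')$ lie in different orbits.
- **(F2)** The words $z$ and $z'$ lie in the same orbit.
- **(F3)** Equality (2) holds for $(u,z)$ and $(u,z')$ whenever $p$ depends only on the full letters at at most $r-1$ positions and on the first component of one more letter.

Alphabets of size $n$ suffice, so fragility can be decided by a finite search.

**Proposition 2.** *Let $r=r(G)\ge2$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $G$ is fragile, then for every $K\ge1$,*
$$k_G(\epsilon,1,K)\ge c\,\epsilon^{1-r-1/(2rn^2K)}.$$

*(b) If $G$ is not fragile, then for every integer $B\ge1$,*
$$k_G(\epsilon,1,20ndB)\le C\,\epsilon^{1-r-2^{-B}}.$$

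*Consequently, cost $O(\epsilon^{1-r})$ requires and is attained with $\Theta(\log(1/\epsilon))$ channels if $G$ is fragile. Otherwise it is attained with $O(\log\log(1/\epsilon))$ channels.*

For large fixed $K$, the excess over the optimal exponent $r-1$ is thus of order $1/K$ for fragile groups, and at most exponentially small in $K$ for the other groups.

*Proof of (a).* The idea is to find several locations near which the encoder has almost the same increments.

Rename the letters so that $u$ uses exactly $[q]$, with $q\le n$, and $z,z'\in[n]^n$. Put
$$h=3\,n!\,\epsilon,\qquad H=h^{1-1/(2r)},\qquad\mathcal S=2nh\mathbb Z\cap[0,H].$$
For small $\epsilon_0$, we have $nh\le H\le1/2$ and $|\mathcal S|\ge H/(2nh)\ge n$. For each injection $\pi:[q]\to\mathcal S$, define
$$x^\pi_i=(\pi(u_i)+hz_i)e,\qquad y^\pi_i=(\pi(u_i)+hz'_i)e.$$

We first construct one target that separates all these pairs. The number $\omega+h\zeta$ determines both $\omega\in\mathcal S$ and $\zeta\in[n]$. By (F1), the orbits of $x^\pi$ and $y^\pi$ are different. Join them by an edge, for every $\pi$. Each of these orbits determines the image of $\pi$, so the resulting graph has maximum degree at most $n!$. It has a proper coloring $\chi$ with values in $\{0,\dots,n!\}$.

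All coordinates are multiples of $h$, so distinct vertices are at orbit distance at least $h$. Thus $h\chi/n!$ is 1-Lipschitz for $\delta$, and McShane's formula extends it to a target $f$. This target satisfies
$$|f(x^\pi)-f(y^\pi)|\ge3\epsilon\qquad\text{for every }\pi.\tag{6}$$

Now take any 1-admissible encoder, and write
$$\phi_{j,l}((\omega+h\zeta)e)=\phi_{j,l}(0)+\eta_{j,l}(\omega)+\psi_{j,l}(\omega,\zeta),\tag{7}$$
where $\eta_{j,l}(\omega)=\phi_{j,l}(\omega e)-\phi_{j,l}(0)$. Then $|\eta_{j,l}|\le H$ and $|\psi_{j,l}|\le nh$.

Each $\omega\in\mathcal S$ gives a vector $(\psi_{j,l}(\omega,\zeta))_{j,l,\zeta}$ in $[-nh,nh]^{n^2K}$. Divide each side of this cube into
$$T=\big\lfloor(|\mathcal S|/n)^{1/(n^2K)}\big\rfloor\ge c\,h^{-1/(2rn^2K)}$$
equal parts. Some subcube contains the vectors of at least $n$ points of $\mathcal S$. Choose $\pi$ with values among those points.

Expand $F_l(x^\pi)-F_l(y^\pi)$ using (7), keeping each sum over $G$ together. A term is specified by the disjoint sets $I$ and $J$ of positions carrying the factors $\eta$ and $\psi$, respectively. Every term falls under one of four cases.

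1. If $J=\emptyset$, the term is zero, because both inputs use the same $u$.
2. If $|J|\le r-1$ and $|I|+|J|\le r$, the term is zero by (F3).
3. If $|J|=r$ and $I=\emptyset$, replace every first argument of $\psi$ by $\pi(1)$. This changes the term by at most $Ch^r/T$. The modified term is zero by (F2).
4. If $J\ne\emptyset$ and $|I|+|J|\ge r+1$, its absolute value is at most $ChH^r=Ch^{r+1/2}$.

It follows that
$$\|F(x^\pi)-F(y^\pi)\|\le Ch^{r+1/(2rn^2K)}.$$
By (6), a network with error at most $\epsilon$ has outputs differing by at least $\epsilon$ on this pair. This proves (a). $\square$

*Proof of (b).* Lemma 2 loses little when the period is short. We show that, for a group that is not fragile, pairs requiring a long period are separated strongly enough to compensate for the larger loss.

Use the dictionaries of Section 3.3 with
$$\alpha(h)=c\,h_0(h/h_0)^{2/3}.$$
For small $c$, these amplitudes satisfy (4) with $L=1$.

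**Lemma 4.** *Suppose that $G$ is not fragile and $\delta(x,y)\ge\epsilon/2$. There is a dyadic $Q\in[h_0,2]$ such that, for every dyadic $P\in[Q,2]$,*
$$\|\Delta^P(x,y)\|\ge c\,\epsilon^{r-1}\delta(x,y)\,(Q/h_0)^{1/3}.$$

*Proof.* Replace $y$ by a point of its orbit so that $\|x-y\|=\delta(x,y)$. Let $\tau$ be dyadic with $\tau\le\delta(x,y)<2\tau$. Let $h$ be the largest dyadic number not exceeding $\tau/(4n)$. Since $\tau>\epsilon/4$, we have $h\ge h_0$. Also $h\ge c\,\delta(x,y)$.

In each coordinate, the residues of $Z$ modulo $\tau$ leave a gap of length at least $\tau/(2n)$. Hence there is a shifted grid $\theta+\tau\mathbb Z^d$ whose hyperplanes are all at distance at least $\tau/(4n)$ from $Z$. For dyadic $Q\in[\tau,2]$, define the cell label
$$\iota_Q(a)=\lfloor(a-\theta)/\tau\rfloor\bmod(Q/\tau),$$
coordinate by coordinate. Points of $Z$ with different labels have distance at least $\tau/(2n)$ modulo $Q$. So every level set of $\iota_Q$ in $Z$ is $h$-isolated modulo $Q$.

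Applying $\iota_Q$ to the rows gives words $\iota_Q(x)$ and $\iota_Q(y)$. For $Q=\tau$, these words are equal. For $Q=2$, points of $[0,1]^d$ with equal labels lie in the same cell, because their unreduced labels differ by less than $1/\tau+1\le2/\tau$. The words then lie in different orbits, since $\delta(x,y)\ge\tau$.

Let $Q$ be the least dyadic period for which the two words lie in different orbits. We claim that
$$\|\Delta^P(x,y)\|\ge c\,\alpha(h)^{r-1}\alpha(Q)\qquad\text{for dyadic }P\in[Q,2].\tag{8}$$

If $Q\le32n\tau$, then $\alpha(Q)\le C\alpha(h)$. The words have different $r$-decks, so (8) follows from Lemma 1.

Suppose instead that $Q>32n\tau$. Let $H$ be the largest dyadic number with $4nH\le Q/4$. Then $H>Q/(32n)>\tau$. Let $U(a)$ be the $H$-cluster of $a$ modulo $Q$. Since $\|x_i-y_i\|<2H$, the words $U(x)$ and $U(y)$ are equal. Set
$$u=U(x),\qquad z=\iota_{Q/2}(x),\qquad z'=\iota_{Q/2}(y).$$
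The minimality of $Q$ gives (F2).

The maps $\iota_Q$ and $(U,\iota_{Q/2})$ have the same level sets in $Z$. Indeed, equal values of $\iota_Q$ imply equal values of $\iota_{Q/2}$ and distance less than $\tau$ modulo $Q$, hence equal values of $U$. Conversely, suppose that $a,a'$ have equal values of $\iota_{Q/2}$ but different values of $\iota_Q$. Then
$$|a-a'|_Q>Q/2-\tau\ge Q/4\ge4nH,$$
so they belong to different clusters. By the choice of $Q$, this identification of level sets gives (F1).

Since $G$ is not fragile, (F3) fails. By linearity, it fails for an indicator that prescribes a level set of $\iota_Q$ at each of at most $r-1$ positions and a cluster at one other position. The level sets are $h$-isolated and the cluster is $H$-isolated, modulo $Q$ and therefore modulo $P$. Lemma 1 gives (8), since $\alpha(H)\ge c\,\alpha(Q)$.

Finally, $r\ge2$ and $Q\ge h\ge h_0$ imply
$$\alpha(h)^{r-1}\alpha(Q)\ge c\,h_0^r(h/h_0)^{2/3}(Q/h_0)^{2/3}\ge c\,h_0^{r-1}h\,(Q/h_0)^{1/3}.$$
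Together with (8), this proves the lemma. $\square$

To complete the construction, write $2/h_0=2^\ell$ and use the periods
$$P_i=2^{\lfloor\ell/2^i\rfloor}h_0,\qquad i=0,\dots,B-1.$$
For each period, take $20nd$ channels from Lemma 2, and concatenate these blocks. The exponent in that lemma is then $1/6$.

Given a pair as in Lemma 4, choose the largest $i$ with $P_i\ge Q$. Such an index exists because $P_0=2$. Block $i$ gives
$$\|F(x)-F(y)\|\ge c\,\epsilon^{r-1}\delta(x,y)\,(Q/h_0)^{1/3}(P_i/h_0)^{-1/6}.$$
If $i<B-1$, the integer $\log_2(Q/h_0)$ exceeds $\lfloor\ell/2^{i+1}\rfloor$, and hence exceeds $\ell/2^{i+1}$. Thus $P_i/h_0\le(Q/h_0)^2$, and the product of the last two factors is at least 1. If $i=B-1$, that product is at least $(h_0/2)^{2^{-B}/3}\ge c\,\epsilon^{2^{-B}}$. Lemma 3 proves (b).

For the final assertion of the proposition, combine (a) with Proposition 1 in the fragile case. In the other case, take $B=\lceil\log_2\log_2(1/\epsilon)\rceil$. $\square$

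## 4 Analyses of Particular Groups and Architectures

### 4.1 Results for Cyclic, Dihedral and Alternating Groups

Kicki et al. (2020) use $\mathbb Z_4$ for quadrangle area estimation, and $\mathbb Z_5$, dihedral groups and alternating groups for polynomial regression. Table 1 gives our results for these families in their natural actions. The neighboring groups $\mathbb Z_4$ and $\mathbb Z_5$ have the same optimal rate but fall on different sides of Proposition 2.

**Table 1.** Optimal Lipschitz cost for $L=1$, and the number of channels that attains it up to a constant factor.

| Group | $r$ | Optimal cost | Channels |
|---|---|---|---|
| $\mathbb Z_4$ | $2$ | $\Theta(\epsilon^{-1})$ | $\Theta(\log(1/\epsilon))$ |
| $\mathbb Z_5$ | $2$ | $\Theta(\epsilon^{-1})$ | $O(\log\log(1/\epsilon))$ |
| $\mathbb Z_n$, $n\ge7$ prime | $3$ | $\Theta(\epsilon^{-2})$ | $O(\log\log(1/\epsilon))$ |
| $\mathbb Z_n$, $n\ge6$ | $3$ to $6$ | $\Theta(\epsilon^{1-r})$ | $O(\log(1/\epsilon))$ |
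| $D_{2n}$, $n\ge4$ | $2$ to $12$ | $\Theta(\epsilon^{1-r})$ | $O(\log(1/\epsilon))$ |
| $A_n$, $n\ge3$ | $n-1$ | $\Theta(\epsilon^{2-n})$ | $O(\log\log(1/\epsilon))$ |

The table follows from the next proposition. Its first three parts adapt standard reconstruction arguments and the results cited in Section 2 to words.

**Proposition 3.**

*(a) Every group satisfies $r(G)\le1+\log_2m$. If $G'\le G$, then $r(G)\le|G:G'|\,r(G')$.*

*(b) For $n\ge3$, $r(A_n)=n-1$.*

*(c) We have $r(\mathbb Z_4)=r(\mathbb Z_5)=2$. For $n\ge6$, $3\le r(\mathbb Z_n)\le6$, with $r(\mathbb Z_n)=3$ if $n$ is prime. For $n\ge4$, $r(D_{2n})\le12$.*

*(d) The group $\mathbb Z_4$ is fragile. The groups $A_n$ with $n\ge3$, and $\mathbb Z_n$ with $n$ an odd prime, are not.*

*Proof.* (a) Start with the union of two different orbits, which contains at most $2m$ words. Repeatedly choose a position where the remaining words disagree, and keep those with a least frequent letter there. One word remains after at most $\log_2(2m)$ steps. The chosen pattern occurs in one orbit and not in the other, which proves the first bound.

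For the second bound, let $g_1,\dots,g_s$ represent the cosets $gG'$, and let $w,w'$ lie in different $G$-orbits. Sums over $G'$ of functions of $r(G')$ positions separate $G'$-orbits. A generic linear combination $p$ of these sums therefore has $p(g_i(w))\ne p(g_j(w'))$ for all $i,j$. By Newton's identities, the $\nu$-th power sums of these two lists differ for some $\nu\le s$. Since $p$ is $G'$-invariant, (2) fails for $p^\nu$. This function is a sum of functions of at most $s\,r(G')$ positions.

(b) The group $A_n$ is $(n-2)$-transitive. A word with distinct letters and an odd rearrangement of it therefore have the same $(n-2)$-deck, although their orbits differ. Conversely, words with the same $(n-1)$-deck can be made to agree at $n-1$ positions. They have the same multiset of letters, so they then agree everywhere.

(c) Under a cyclic group, a word with a letter occurring exactly once is determined by its 2-deck: one reads every other letter relative to that one. The remaining nonconstant words of lengths 4 and 5 have the forms $aabb$, $abab$, $aabbb$ and $ababb$, up to rotation. They are distinguished by their letter counts and by whether the two letters $a$ are adjacent. Neither group is a product of symmetric groups on its orbits, so $r=2$.

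For $n\ge6$, the indicator words of $\{0,1,3\}$ and $\{0,2,3\}$ are reflections of each other. They have the same autocorrelation and hence the same 2-deck. Their cyclic gap sequences $(1,2,n-3)$ and $(2,1,n-3)$ differ, so $r\ge3$.

For the upper bounds, name the letters by positive integers. Words with the same $s$-deck then have the same correlations $\sum_iw_iw_{i+j_1}\cdots w_{i+j_{s-1}}$. A positive rational-valued function on $\mathbb Z_n$ is determined up to translation by these correlations with $s=6$ (Grünbaum and Moore, 1995, Theorem 4). For prime $n$, $s=3$ suffices (Radcliffe and Scott, 1998; Pebody, 2004). The dihedral bound follows from (a).

(d) For $\mathbb Z_4$, take
$$u=1212,\qquad z=1122,\qquad z'=1221.$$
The words $z,z'$ are rotations of each other, which gives (F2). Only the identity and the half-turn fix $u$, and neither sends $z$ to $z'$, which gives (F1). The half-turn exchanges the two letters in both $z$ and $z'$. A test in (F3) reads at most one letter of these words, so pairing rotations that differ by a half-turn proves (F3).

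For the other groups, suppose that (F1)–(F3) hold. By (F1) and (F2), the word $u$ is not constant.

For $A_n$, choose $i,i'$ with $u_i\ne u_{i'}$. By (F3), some even rearrangement of $(u,z')$ agrees with $(u,z)$ outside $\{i,i'\}$ and has first component $u_i$ at position $i$. The two words also have the same multiset of letters. They must therefore agree at both remaining positions, contradicting (F1).

For $\mathbb Z_n$ with $n$ an odd prime, let $A$ be the set of positions of one letter of $u$. For each letter $\zeta$ and each $j$, (F3) gives
$$\sum_{i\in A}\big(\mathbf 1[z_{i+j}=\zeta]-\mathbf 1[z'_{i+j}=\zeta]\big)=0.$$
The set $A$ is nonempty and proper, and $1+t+\dots+t^{n-1}$ is irreducible over $\mathbb Q$. Hence the Fourier transform of $\mathbf 1_A$ has no zeros. It follows that $z=z'$, again contradicting (F1). $\square$

### 4.2 Comparison with Other Smooth Constructions

Replacing $\Sigma\Pi$ by another fixed smooth pooling layer cannot improve the exponent. Fixing a smooth encoder, on the other hand, can make it much worse.

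**Proposition 4.**

*(a) Let $r=r(G)\ge2$, and fix a $G$-invariant $C^r$ map $\Psi:[-1,1]^{n\times D}\to\mathbb R^K$. Let $\Phi:[0,1]^d\to[-1,1]^D$ be $L$-Lipschitz. Suppose that $f_{out}(\Psi(\Phi(x_1),\dots,\Phi(x_n)))$ approximates the target of Proposition 1(a) within $\epsilon\le\epsilon_0$. Then the Lipschitz constant of $f_{out}$ is at least $c_\Psi L^{-r}\epsilon^{1-r}$.*

*(b) Let $G=\mathbb Z_n$ with $n\ge3$, and fix an invariant $C^n$ map $F:V\to\mathbb R^K$. If $f_{out}\circ F$ approximates $\max_i(x_i)_1$ within $\epsilon\le\epsilon_0$, then the Lipschitz constant of $f_{out}$ is at least $c_F\,\epsilon^{1-n}$.*

*The positive constants $c_\Psi$ and $c_F$ may also depend on the indicated maps.*

*Proof.* (a) Take the Taylor polynomial of $\Psi$ of degree $r-1$ at $(\Phi(0),\dots,\Phi(0))$. This point is fixed by $G$, so the polynomial is invariant and equals its average over $G$. Each of its monomials involves at most $r-1$ rows. By (2), it takes equal values on the encodings of the pair $x,y$ from Proposition 1(a). The Taylor remainders are $O_\Psi((Lh)^r)$, and we take $h=3\epsilon/c_0$ as before.

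(b) Let $o$ be the center of $[0,1]^d$, and put $x_i(\theta)=o+t\cos(2\pi i/n+\theta)e$ for $0<t\le1/2$. Evaluate the degree $n-1$ Taylor polynomial of $F$ about $(o,\dots,o)$ at $x(\theta)$. The result is a trigonometric polynomial of degree less than $n$. By invariance it has period $2\pi/n$, so it is constant. Thus
$$\|F(x(0))-F(x(\pi/n))\|=O_F(t^n).$$
The target values differ by $t(1-\cos(\pi/n))$. Choose $t$ so that this difference equals $3\epsilon$. $\square$

Part (b) applies to any generating set of invariant polynomials. For cyclic groups, that construction costs at least order $\epsilon^{1-n}$, whereas the encoders of Section 3.3 achieve $O(\epsilon^{-5})$ for every fixed $n\ge3$.

## 5 Discussion and Conclusion

We have determined the optimal Lipschitz cost of the Sum-Product network with bounded Lipschitz encoders, up to constant factors, for every group with $r(G)\ge2$. Its exponent is set by the reconstruction number, which stays bounded on the cyclic and dihedral families and is $n-1$ for $A_n$. For $L=1$, fragility decides whether a logarithmic latent size is needed to reach this cost.

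The factor $k$ in the bound $(3+kmn)\epsilon$ of Kicki et al. (2020) therefore cannot be treated as a constant. For these groups and bounded $L$, there is a target for which $k\epsilon$ does not tend to zero. Their universality conclusion is unaffected, because the accuracy of the encoder can be chosen after the output network. Proposition 1 also shows what can be gained from a steeper encoder: a bounded $k$ is achievable for all targets precisely when $L$ is at least of order $\epsilon^{-(1-1/r)}$.

The results concern worst-case uniform approximation with encoders that read one row at a time. The lower bounds do not cover convolutional encoders that read several rows, or non-smooth pooling. We have not optimized the dependence of the constants on $n$ and $d$, or bounded the number of hidden units. It remains open whether a constant number of channels attains the optimal cost for every group that is not fragile.
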